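\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}^\star}
\newcommand{\Ps}{\mathbb{P}^\star}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\pr}{\pi_{\mathrm{ref}}}
\newcommand{\ps}{\pi^\star}
\newcommand{\pb}{\bar\pi}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}

\title{Optimal Last-Iterate Convergence for Multi-Objective\\ Safe LLM Alignment via Replay}
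\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained reinforcement learning from human feedback (RLHF), responses can be sampled and scored in parallel, while policy updates must be made one after another. We determine how many updates are needed. Suppose that there are $m$ constraints, that each update uses $N$ samples, and that the optimal policy is at most $C$ times the reference policy. We give a replay primal--dual method whose $T$-th policy has suboptimality and constraint violation
$O\big(\min\{1,\ \vartheta,\ \sqrt{\log (m+1)}\,\vartheta^{3/2}\}\big)$, where $\vartheta=\log (CN)/(T\log N)$.
This holds uniformly in the KL coefficient $\beta$, for bounded multipliers and polynomially large $N$. For $\beta>0$ the method also converges linearly to its sampling floor, with no curvature assumption on the dual. Each update only distills a choice among responses drawn from earlier checkpoints. For polynomially many constraints we prove unconditional lower bounds. At $\beta=0$, the rate above is minimax optimal up to an absolute constant among methods that sample, select and distill. The exponent $3/2$ stays optimal even if every update may solve an arbitrary problem exactly at each prompt.
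\end{abstract}

\section{Introduction}

Safety requirements on a large language model (LLM) are often imposed as constraints. One reward is maximized while the expected values of $m$ other rewards stay above given thresholds~\cite{dai}. Li, Ju and Shroff~\cite{li} placed the Lagrangian methods for this problem in one framework that alternates policy updates and multiplier updates. Coupled primal--dual training~\cite{dai}, one-shot dualization~\cite{huang} and multi-shot alignment~\cite{zhang} are all instances. They asked for an iterative method with a provably good last iterate that needs neither one-shot dualization nor an inner policy solver, and they proposed optimistic updates for this purpose.

The methods in this framework spend two resources differently. A one-shot method trains once, but it estimates the multipliers from reference samples, which may never contain the responses that the aligned model will produce. An iterative method sees those responses, at the price of many sequential updates. This leads to a quantitative form of the question in~\cite{li}:
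\textit{How good can the last policy be after $T$ updates, when each update may use $N$ scored samples?}

Let $C$ bound the ratio of the optimal policy to the reference policy. For methods that sample, select and distill, with bounded multipliers, no KL penalty and polynomially large $N$, $C$ and $m$, the answer is
\begin{equation}\label{eq:headline}
\Theta\left(\min\left\{1,\ \frac{\log C}{T\log N},\ \sqrt{\log m}\left(\frac{\log C}{T\log N}\right)^{3/2}\right\}\right).
\end{equation}
The implied constants are absolute. Corollary~\ref{cor:minimax} is the precise statement.

The result has two parts. The first is the replay primal--dual method (RPD), which attains \eqref{eq:headline} for every KL coefficient $\beta\in[0,1]$. It pools responses from all earlier checkpoints, fits the multipliers to the pools, and distills a softmax choice from a pool. The guarantee holds at every iterate and does not involve the number of responses. For $\beta>0$ the error also decays geometrically to the sampling floor. For fixed $C$ and $m$, the halving time is $O(\beta^{-2/3})$. The analysis extends to parameterized policies without any convexity of the policy class.

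The second part is a lower bound. It matches RPD in $T$, $N$, $C$ and $m$ simultaneously. It also shows that the exponent $3/2$ cannot be improved by exact Lagrangian maximization, by optimism, or by any other update that acts prompt by prompt.

Classical accelerated saddle-point methods have error of order $1/T$ uniformly in $\beta$~\cite{nemirovski,nesterov}, and recent last-iterate bounds for constrained policy optimization are slower~\cite{lu}. The exponent $3/2$ is known for matrix games accessed by exact matrix--vector products~\cite{kos,ks}. Those results imply neither of our bounds, as Appendix~\ref{app:related} explains.

\section{Preliminaries on Constrained RLHF}

\subsection{Constrained RLHF Problem}

Prompts $x$ are drawn from a distribution $\cD$, and responses $y$ lie in a finite set $\cY$. A policy $\pi(\cdot|x)$ is a distribution on $\cY$ for each prompt. The reference policy $\pr$ has full support. We write $r(x,y)$ for the weighted sum of the optimized rewards, and $R(x,y)\in\mathbb{R}^m$, $m\ge1$, for the constrained rewards with their thresholds subtracted. Expectations $\E_\pi$ and KL divergences between policies include the average over $x\sim\cD$. The problem is
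\begin{equation}\label{eq:problem}
\max_\pi\ J(\pi):=\E_\pi r-\beta\,\KL(\pi\|\pr)\qquad\text{subject to}\qquad R(\pi):=\E_\pi R\ge0 .
\end{equation}
Let $\ps$ be an optimal policy. The symbols $\Ps$ and $\Es$ refer to $x\sim\cD$, $y\sim\ps(\cdot|x)$. For a parameter $\Lambda\ge1$, set
\[
\viol(\pi)=\max_j\,[-R_j(\pi)]_+,\qquad \Err(\pi)=J(\ps)-J(\pi)+\Lambda\,\viol(\pi).
\]

\subsection{Lagrangian Method}

For $\lambda\ge0$, let $S_\lambda=r+\langle\lambda,R\rangle$ and $\cL(\pi,\lambda)=J(\pi)+\langle\lambda,R(\pi)\rangle$. Suppose that $(\ps,\lambda^\star)$ is a saddle point of $\cL$ with $\|\lambda^\star\|_1\le\Lambda-1$. Then $\cL(\ps,\lambda^\star)=J(\ps)$. For $\beta>0$ we have $\ps\propto\pr\exp(S_{\lambda^\star}/\beta)$, so $\cL(\ps,\lambda^\star)-\cL(\pi,\lambda^\star)=\beta\KL(\pi\|\ps)$. For $\beta=0$ this difference is nonnegative. Reading $\beta\KL$ as zero in that case, we obtain
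\begin{equation}\label{eq:errlower}
\Err(\pi)\ \ge\ \viol(\pi)+\beta\,\KL(\pi\|\ps)\ \ge\ 0 .
\end{equation}
Thus $\Err$ bounds the suboptimality, the violation and $\beta$ times the divergence from $\ps$.

We use the dual domain $\Omega=\{\lambda\ge0:\|\lambda\|_1\le\Lambda\}$. Let $\psi(\lambda)$ be the KL divergence of the probability vector $(\Lambda-\|\lambda\|_1,\lambda_1,\dots,\lambda_m)/\Lambda$ from the uniform one. Then $0\le\psi\le\ell$, where $\ell:=\log(m+1)$. By Pinsker's inequality, $\psi$ is $\Lambda^{-2}$-strongly convex in $\|\cdot\|_1$. Our rates are expressed through a decreasing function and its inverse,
\[
\rho(k)=\min\{k^{-1},\ \sqrt\ell\,k^{-3/2}\},\qquad \rho^{-1}(u)=\min\{u^{-1},\ \ell^{1/3}u^{-2/3}\}.
\]

\subsection{Counting Updates and Samples}\label{sec:model}

A \emph{$(T,N)$-algorithm} knows everything about the problem except $r$ and $R$. It may be randomized, and its computation is unlimited. It starts from $\pi_0=\pr$. In round $t=1,\dots,T$ it submits a batch of at most $N$ requests $(x,s)$ with $s<t$. Each request returns a fresh $y\sim\pi_s(\cdot|x)$ with its scores $r(x,y)$ and $R(x,y)$. The algorithm then chooses a \emph{primal rule}, which defines $\pi_t$. The output is $\pi_T$. We consider two kinds of rule.

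\begin{itemize}
\item \emph{Selection algorithms.} The rule is a randomized procedure. Given $x$, it draws fresh responses from $\pi_0(\cdot|x),\dots,\pi_{t-1}(\cdot|x)$, reads their scores and returns one of them. The numbers of draws are chosen beforehand, and their total has mean at most $N$. The policy $\pi_t(\cdot|x)$ is the law of the returned response. This is the distribution-space form of rejection-sampling fine-tuning and iterated best-of-$N$ distillation~\cite{raft,bond}.

\item \emph{Oracle algorithms.} The rule is any map from a prompt $x$ and its entire score table $(r,R)(x,\cdot)$ to a distribution on $\cY$. In addition, each request returns an $N$-bit tag, which is any requested function of $x$, $y$ and the table at $x$. Tags can carry log-probabilities and normalizing constants to finite precision.
\end{itemize}

Oracle algorithms include the distribution-space methods of~\cite{li} with sampled dual gradients, whether they take optimistic proximal steps or maximize the Lagrangian exactly. They also include any parameterized method that computes its weights from $T$ sampled batches.

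\section{Replay Primal--Dual Method}

\paragraph{Example: Optimism Does Not Give a Uniform Linear Rate.}
Theorem~3.4 of~\cite{li} states that the optimistic iterates satisfy $\|\lambda^\star-\hat\lambda_t\|_2^2=O(q^t\Phi_1)$. Here $\Phi_1$ is an initial potential, and $q<1$ and the implied constant depend only on $\beta$, $m$ and the reward bound. This statement is not correct. Take one prompt, two responses and
\[
\pr=(0.3,0.7),\qquad r=(1,1-s),\qquad R=s\,(-0.7,0.3),\qquad 0<s<1 .
\]
The assumptions of that theorem hold with reward bound $1$, and the unique saddle point is $\ps=\pr$, $\lambda^\star=1$. Started at zero, the multiplier moves by $O(s)$ per step, and $\Phi_1$ stays bounded as $s\to0$. Letting $s\to0$ and then $t\to\infty$ gives a contradiction. The error is in Lemma~B.4 of~\cite{li}, whose proof multiplies an inequality by a negative number.

\medskip
We therefore use a different mechanism. RPD keeps sampling from its old checkpoints, and this makes its dual values monotone.

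\subsection{RPD in Distribution Space}

In round $t$, a \emph{pool} at prompt $x$ consists of an independent $\mathrm{Poisson}(M)$ number of responses from each of $\pi_0(\cdot|x),\dots,\pi_{t-1}(\cdot|x)$. The expected multiplicity of $y$ and its ratio to the reference are
\[
W_t(y|x)=M\sum_{s<t}\pi_s(y|x),\qquad w_t(x,y)=W_t(y|x)/\pr(y|x).
\]
The algorithm needs only an approximation $\tilde w_t$ of $w_t$, fixed before the round, such as the one given by rounded log-probabilities. Fix a temperature $b>0$, and set $B=\Lambda+2$ and $z_0=e^{-B/b}/M$. For a pool $P$ at $x$, let
\[
v_\lambda(x,y)=\frac{\exp(S_\lambda(x,y)/b)}{\tilde w_t(x,y)},\qquad Z_\lambda(x,P)=z_0+\sum_{y\in P}v_\lambda(x,y).
\]

\begin{algorithm}[ht]
\caption{Replay Primal--Dual (RPD)}\label{alg:rpd}
\begin{algorithmic}[1]
\REQUIRE $\pi_0=\pr$; pool size $M$; number of pools $n$; temperature $b$; weights $\tau_1,\dots,\tau_T$.
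\FOR{$t=1,\dots,T$}
\STATE \textbf{Dual update:} draw independent prompts $x_1,\dots,x_n\sim\cD$ with pools $P_1,\dots,P_n$, and set
\[
\lambda_t=\arg\min_{\lambda\in\Omega}\ \frac1n\sum_{i=1}^n b\log Z_\lambda(x_i,P_i)+\tau_t\psi(\lambda).
\]
\STATE \textbf{Primal update:} let $\pb_t(\cdot|x)$ be the law of the following response. Draw a fresh pool $P$ at $x$. Return each $y\in P$ with probability $v_{\lambda_t}(x,y)/Z_{\lambda_t}(x,P)$. With the remaining probability, return a fresh sample from $\pr(\cdot|x)$.
\STATE \textbf{Distillation:} fit $\pi_t$ to $\pb_t$. In distribution space, $\pi_t=\pb_t$.
\ENDFOR
\STATE \textbf{Return} $\pi_T$.
\end{algorithmic}
\end{algorithm}

The dual update is a convex program in $m$ variables over scores that have already been computed. The primal update solves no policy optimization problem, and it is a bounded step: $\pb_t\le(M+1)\sum_{s<t}\pi_s$.

\begin{assumption}[Bounded rewards]\label{as:bounded}
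$|r|\le1$, $|R_j|\le1$ for all $j$, and $0\le\beta\le1$.
\end{assumption}
\begin{assumption}[Bounded multipliers]\label{as:mult}
There is a saddle point $(\ps,\lambda^\star)$ with $\|\lambda^\star\|_1\le\Lambda-1$.
\end{assumption}
\begin{assumption}[Coverage]\label{as:cov}
$\ps(y|x)\le C\pr(y|x)$ for all $x,y$, where $C\ge3$.
\end{assumption}

Slater's condition gives Assumption~\ref{as:mult} for some $\Lambda$. The condition $\pr\ge p_{\min}$ used in~\cite{li} gives Assumption~\ref{as:cov} with $C=\max\{3,1/p_{\min}\}$. When $\beta>0$, it also holds automatically with $\log C=2\Lambda/\beta$.

\paragraph{Parameters.}
Fix a sampling accuracy $\varepsilon\in(0,1/2]$ and a failure probability $\alpha$. Take any $b\in(0,1]$ with $\beta\le b\le\beta+\varepsilon/\log C$. With $\zeta=\varepsilon^3/\ell$ and $\eta=\min\{\zeta,b\varepsilon^2\}$, we require
\begin{equation}\label{eq:params}
M\ge\frac{2T}{\varepsilon^2},\qquad n\ge\frac{T\Lambda\ell}{\alpha\varepsilon\eta},\qquad b\,\Big|\log\frac{\tilde w_t}{w_t}\Big|\le\zeta .
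\end{equation}
Define
\[
L=\Big\lceil4+\frac{4\log C}{\log M}\Big\rceil,\qquad F=150\Lambda(\varepsilon+\gamma).
\]
Here $\gamma$ measures distillation error, and $\gamma=0$ in distribution space. The rounds are divided into epochs $j=1,2,\dots$. Epoch $j$ has $2L(k_j+1)$ rounds and uses $\tau_t=E_j/\ell$, where
\begin{equation}\label{eq:schedule}
E_j=\max\{2^{3-j}\Lambda,\ F\},\qquad k_j=\max\Big\{5,\ \Big\lceil\rho^{-1}\Big(\frac{E_j+\beta L}{3000\Lambda}\Big)\Big\rceil\Big\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:bounded}--\ref{as:cov} hold, and run RPD with \eqref{eq:params} and \eqref{eq:schedule}. With probability at least $1-\alpha$, for all $t\le T$,
\begin{equation}\label{eq:poly}
\Err(\pb_t)\le c\,\Lambda\min\Big\{\frac Lt,\ \sqrt{\ell}\,\Big(\frac Lt\Big)^{3/2}\Big\}+5F ,
\end{equation}
where $c$ is an absolute constant. If $\beta>0$, then on the same event
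\begin{equation}\label{eq:linear}
\Err(\pb_t)\le40\Lambda\,2^{-t/T_0}+5F,\qquad T_0=c\Big(L+\min\Big\{\frac\Lambda\beta,\ (L\ell)^{1/3}\Big(\frac\Lambda\beta\Big)^{2/3}\Big\}\Big).
\end{equation}
\end{theorem}

The floor $5F$ is made small by polynomially many samples per round. The linear rate does not assume a unique multiplier or a nonsingular reward covariance. With the automatic choice $\log C=2\Lambda/\beta$, it gives $T_0=O(\Lambda/\beta)$ for any number of constraints.

The exponent $3/2$ comes from two effects. The remaining error is due to responses that $\ps$ uses and that would often be selected if they appeared in the pool. Each round in this situation multiplies the supply of the response by a power of $M$. So a given response is in this situation for only an $L/t$ fraction of the rounds. Moreover, the pool only improves, so the advantage of such a response is limited by how far the multiplier moved in the last $2L$ rounds. Movement forces the monotone dual value to rise, and so it is typically $O(\Lambda\sqrt{\ell L/t})$.

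When $m$ is very small, the dependence of the number of rounds on the accuracy can be removed. Some lower limit on $m$ is therefore necessary in Section~\ref{sec:lower}.

\begin{proposition}[Few constraints]\label{prop:few}
Let Assumptions~\ref{as:bounded}--\ref{as:cov} and \eqref{eq:params} hold with $T=L+1$, and suppose $M\ge(3/\varepsilon)^{4m}$. In rounds $t\le L$, let $\pi_t$ be the average of the primal updates over all $\lambda$ in a smallest $\Lambda\varepsilon$-net of $(\Omega,\|\cdot\|_1)$. Run round $T$ as in Algorithm~\ref{alg:rpd} with $\tau_T=F/\ell$. Then $\Err(\pb_T)\le2F$ with probability at least $1-\alpha$.
\end{proposition}

\subsection{RPD in Parameter Space}

Now let $\pi_t=\pi_{\theta_t}$ be a model trained on outputs of the selection procedure. The intermediate models serve only as proposals, so they can be crude.

\begin{assumption}[Inexact distillation]\label{as:fit}
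In every round, $\Ps\big(\pi_t(y|x)<M^{-1/4}\,\pb_t(y|x)\big)\le\gamma$.
\end{assumption}

By Markov's inequality, this holds if $\Es[\log(\pb_t/\pi_t)]_+\le\frac14\gamma\log M$. Like the transfer error of~\cite{agarwal}, it is measured under the optimal policy, and a small training loss alone does not imply it.

\begin{corollary}\label{cor:param}
Under Assumptions~\ref{as:bounded}--\ref{as:cov} and~\ref{as:fit}, Theorem~\ref{thm:upper} holds with $F=150\Lambda(\varepsilon+\gamma)$. With $\kappa_t=\KL(\pi_t\|\pb_t)$, the trained model satisfies
\[
\Err(\pi_t)\le\Err(\pb_t)+16\Lambda\sqrt{\kappa_t}+\kappa_t .
\]
\end{corollary}

The errors do not accumulate over rounds, and they are not divided by $\beta$ or by a minimum probability. Only the deployed model has to fit its target closely.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ with the following property. Let $N\ge\max\{T,2\}$, $C\ge N^c$, $m\ge(T\log C)^c$ and $0\le\beta\le1/\log C$. For every $(T,N)$-algorithm there is a problem with $m$ constraints on which, with probability at least $1/2$,
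\[
J(\ps)-J(\pi_T)+\viol(\pi_T)\ \ge\ \frac{\rho(k)}{96}-\beta\log C,
\qquad
k=\begin{cases}T+2&\text{for oracle algorithms,}\\[2pt] \dfrac{4T\log N}{\log C}+3&\text{for selection algorithms.}\end{cases}
\]
The problem satisfies Assumptions~\ref{as:bounded}--\ref{as:cov} with $\Lambda=3$. It has Slater margin $1$ and $\pr\ge1/C$.
\end{theorem}

In the hard problem, each prompt can repair the constraint deficit left by the previous prompt, but only by passing a new deficit to the next one. The response that does so is hidden among many decoys.

\begin{corollary}[Minimax rate]\label{cor:minimax}
There is an absolute constant $c$ with the following property. Let $T\ge2$, $N\ge(T+\ell)^c$, $C\ge N^c$ and $m\ge(T\log C)^c$. Consider all problems with $\beta=0$ and $m$ constraints that satisfy Assumptions~\ref{as:bounded}--\ref{as:cov} with $\Lambda=3$. The smallest worst-case value of $\E\,\Err(\pi_T)$ over $(T,N)$ selection algorithms is given by \eqref{eq:headline}. RPD attains it up to an absolute constant.
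\end{corollary}

\begin{remark}[Exact solvers and positive $\beta$]
Let $C$ be a fixed large power of $N$ and let $M=\sqrt N$, so that $L=O(1)$. RPD is an oracle algorithm whose tag is the rounded value of $\log w_t$. Above its floor, it reaches error $\epsilon\le1/2$ in $O(\rho^{-1}(\epsilon))$ rounds, and also in $O(\rho^{-1}(\beta)\log(1/\epsilon))$ rounds. By Theorem~\ref{thm:lower}, every oracle algorithm needs at least $\rho^{-1}\big(96(\epsilon+\beta\log C)\big)-2$ rounds. In this regime the optimal number of updates is therefore $(\epsilon+\beta)^{-2/3}$ up to logarithmic factors. At $\beta=0$, exact inner solvers save at most a constant factor.
\end{remark}

\section{Conclusion}

We determined the trade-off between policy updates and samples in RLHF with many constraints. The optimal last-iterate rate is attained by replaying old checkpoints and refitting the multipliers, with no optimism and no inner policy solver. The results count updates and treat distillation as a primitive. We did not optimize the polynomial sample requirement, and we report no experiments. The optimal rate for intermediate $m$, and the optimal dependence on $C$ for oracle algorithms, are not determined here.

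\appendix

\section{Related Works}\label{app:related}

\paragraph{Constrained Alignment and Last-Iterate Convergence.}
The first dual update of RPD is a regularized version of the plug-in dual of Huang et al.~\cite{huang}. Zhang et al.~\cite{zhang} alternate exact Lagrangian maximization with dual descent. For constrained Markov decision processes, which have a more general transition structure than \eqref{eq:problem}, Ding et al.~\cite{ding} prove a linear rate for an optimistic method with instance-dependent constants. Lu et al.~\cite{lu} reach error $\epsilon$ in $\tilde O(\epsilon^{-2})$ policy gradient steps with an inner loop, and in $\tilde O(\epsilon^{-3.5})$ steps without one. The cutting-plane method of Gladin et al.~\cite{gladin} converges linearly, using a number of inner solves proportional to $m$.

\paragraph{Matrix Games and Parallel Optimization.}
With one prompt and $\beta=0$, minimizing $\Err$ is a zero-sum matrix game. Karmarkar, O'Carroll and Sidford~\cite{kos} solve such games with $\tilde O(\epsilon^{-2/3})$ matrix--vector products, and Kornowski and Shamir~\cite{ks} prove a matching bound for deterministic algorithms. These are the closest results. In our setting, each product would be an exact pass over all of $\cY$, and both bounds lose logarithmic factors in $|\cY|$. The lower bound allows one pair of products per step, so it does not apply to polynomially large batches or to arbitrary primal rules. The exponent $2/3$ also appears in ball acceleration~\cite{carmon} and in parallel nonsmooth optimization~\cite{bubeck}. Our hard problem uses a chain of differences, as does~\cite{ks}. Splitting a chain among parties follows~\cite{arjevani}. We hide the chain by pointer chasing~\cite{nw}.

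\paragraph{Sampling, Selection and Reweighting.}
Fine-tuning on selected samples is used in~\cite{raft,bond}. The improvement of coverage across rounds is studied without constraints in~\cite{kim,shu}. Weighting against all earlier proposals is the idea of adaptive multiple importance sampling~\cite{amis}. Lemmas~\ref{lem:thin} and~\ref{lem:attain} are Poisson versions of known properties of the importance-weighted variational bound~\cite{burda,cremer}. Counting rounds through the multiplicative growth of weights goes back to Clarkson~\cite{clarkson}, and it typically gives error of order $1/T$, as in~\cite{assadi}. Our additional factor $T^{-1/2}$ comes from combining this count with Lemma~\ref{lem:nu}(b) and the monotonicity of the dual values.

\section{Useful Lemmas}

Fix functions $W\ge M\pr$ and $S$ with $|S|\le B$. A pool $P$ at $x$ contains each $y$ an independent $\mathrm{Poisson}(W(y|x))$ number of times. Let $v=\pr e^{S/b}/W$ and $Z=Z_{W,S}=z_0+\sum_{y\in P}v(x,y)$. Define
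\begin{align*}
V(W,S)&=b\,\E_x\E_P\log Z, & f(x)&=\E_P[z_0/Z],\\
p(x,y)&=\E_P\frac{v(x,y)}{Z+v(x,y)}, & \nu(x,y)&=b\,\E_P\log\Big(1+\frac{v(x,y)}{Z}\Big).
\end{align*}
Thus $p$ is the probability that an extra copy of $y$ would be selected, and $\nu$ is the value that it would add. A Poisson variable $X$ satisfies $\E[Xg(X)]=\E X\cdot\E g(X+1)$. This gives Mecke's formula,
\begin{equation}\label{eq:mecke}
\E\sum_{y\in P}g(y,P)=\sum_yW(y|x)\,\E\,g(y,P+y).
\end{equation}
In particular, the selected response has law $\pb=Wp+f\pr$. Write $\cL_S(\pi)=\E_\pi S-b\KL(\pi\|\pr)$.

\begin{lemma}[Monotonicity]\label{lem:thin}
If $W\le W'$ and $\phi$ is convex on $[z_0,\infty)$, then $\E\phi(Z_{W',S})\le\E\phi(Z_{W,S})$ at every prompt. Consequently $V(W,S)\le V(W',S)$ and $f\le1/M$.
\end{lemma}
\begin{proof}
Keep each element $y$ of a $W'$-pool independently with probability $W(y|x)/W'(y|x)$. The result is a $W$-pool. Given the larger pool, $Z_{W,S}$ has mean $Z_{W',S}$, so Jensen's inequality gives the first claim. The choice $\phi=-\log$ gives the second. For the third, take $\phi(z)=z_0/z$ and compare $W$ with $M\pr$. For the latter, $v\ge z_0$, so $f\le\E[1/(1+\mathrm{Poisson}(M))]\le1/M$.
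\end{proof}

\begin{lemma}[Value of selection]\label{lem:attain}
$\cL_S(\pb)\ge V(W,S)-b/M$.
\end{lemma}
\begin{proof}
Fix $x$, and let $q=z_0/Z$. The measure $\pi'=Wp$ has mass $1-f$. By convexity of KL and $-(1-f)\log(1-f)\le f$,
\[
\KL(\pb\|\pr)\le\sum_y\pi'\log(\pi'/\pr)+f .
\]
We have $\pi'/\pr=\E X_y$, where $X_y=e^{S(x,y)/b}/(Z+v(x,y))$. Convexity of $u\log u$ and \eqref{eq:mecke} give
\[
\sum_y\pi'\Big(S-b\log\frac{\pi'}{\pr}\Big)\ge\sum_y\pr\,\E\big[X_y(S-b\log X_y)\big]
=b\sum_yW\,\E\Big[\frac{v\log(Z+v)}{Z+v}\Big]=b\,\E[(1-q)\log Z].
\]
The part $f\pr$ contributes at least $-fB$ to $\E_{\pb}S$. Also $b\log Z=-B-b\log(Mq)$, so $-b\,\E[q\log Z]=fB+b\,\E[q\log(Mq)]$. At this prompt we therefore have
\[
\cL_S(\pb)\ge b\,\E\log Z+b\,\E[q\log(Mq)-q]\ge b\,\E\log Z-b/M,
\]
because $u\log u-u\ge-1$. Now average over $x$.
\end{proof}

\begin{lemma}[Comparison with the optimum]\label{lem:compare}
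$\cL_S(\ps)+b\KL(\ps\|\pb)\le V(W,S)+\Es\nu$.
\end{lemma}
\begin{proof}
If $\ps(y|x)>0$, then $S-b\log(\ps/\pr)=b\log(Wv/\ps)$. By Jensen's inequality,
\[
b\log\frac{Wv}{\ps}-b\,\E_P\log Z=b\,\E_P\log\Big(\frac W{\ps}\cdot\frac v{Z+v}\Big)+\nu\le b\log\frac{Wp}{\ps}+\nu .
\]
Use $Wp\le\pb$ and apply $\Es$.
\end{proof}

\begin{lemma}[Value of an extra response]\label{lem:nu}
(a) $\nu\le3Bp$. (b) Let $W\le W'$ and $\|S-S'\|_\infty\le\delta$, and let $p',\nu'$ correspond to $(W',S')$. Then $\nu'\le\nu+2\delta p'$.
\end{lemma}
\begin{proof}
(a) Let $X=v/Z$. Then $X\le e^{2B/b}$, since $v\le e^{B/b}/M$ and $Z\ge z_0$. Therefore
\[
b\,\frac{1+X}{X}\log(1+X)\le b+b\log(1+X)\le2B+2\le3B .
\]
Multiply by $X/(1+X)$ and take expectations.

(b) Let $X'=v'/Z_{W',S'}$. Convexity of $u\mapsto\log(1+e^u)$ gives
\[
b\log(1+X')\le b\log(1+e^{-2\delta/b}X')+2\delta\,\frac{X'}{1+X'} .
\]
We have $v'\le e^{\delta/b}v$ and $Z_{W',S'}\ge e^{-\delta/b}Z_{W',S}$. Hence $e^{-2\delta/b}X'\le v/Z_{W',S}$. Take expectations, and apply Lemma~\ref{lem:thin} to the convex function $z\mapsto\log(1+v/z)$.
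\end{proof}

The last lemma is a form of the pointer-chasing bound of~\cite{nw}. We include a proof of the version we need.

\begin{lemma}[Pointer chasing]\label{lem:pointer}
Let $\sigma_1,\dots,\sigma_{k-1}:[H]\to[H]$ be independent uniformly random functions, where player $i$ holds $\sigma_i$. Let $a_0=1$ and $a_i=\sigma_i(a_{i-1})$. The players share public randomness and broadcast simultaneously for $k-2$ rounds. Suppose that, given the public randomness, the transcript takes at most $2^s$ values. Then any guess made from the transcript equals $a_{k-1}$ with probability at most $1/H+(k-2)\sqrt{s/H}$.
\end{lemma}
\begin{proof}
Fix the public randomness, and let $\Pi_t$ be the transcript after $t$ rounds. The inputs consistent with a transcript form a product set, so the $\sigma_i$ are independent given $\Pi_t$. Let $\mu$ be uniform on $[H]$, and let $\epsilon_t=\E\,\TV(\mathrm{law}(a_{t+1}|\Pi_t),\mu)$. Then $\epsilon_0=0$.

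For $1\le t\le k-2$, put $g(a)=\TV(\mathrm{law}(\sigma_{t+1}(a)|\Pi_t),\mu)$. Given $\Pi_t$, the label $a_t$ is independent of $\sigma_{t+1}$, so $\epsilon_t\le\E g(a_t)$. The function $g$ depends only on $\Pi_{t-1}$ and the round-$t$ message of player $t+1$. Given $\Pi_{t-1}$, that message is independent of $a_t$. Since $0\le g\le1$, Pinsker's and Jensen's inequalities give
\[
\E g(a_t)\le\epsilon_{t-1}+\frac1H\sum_a\E g(a)\le\epsilon_{t-1}+\Big(\frac1{2H}\sum_aI(\sigma_{t+1}(a);\Pi_t)\Big)^{1/2}.
\]
The values $\sigma_{t+1}(a)$ are independent, so the sum of mutual informations is at most $I(\sigma_{t+1};\Pi_t)\le s$. Thus $\epsilon_{k-2}\le(k-2)\sqrt{s/H}$, which proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We work under Assumption~\ref{as:fit}. Distribution space is the case $\gamma=0$. Note that $\eta\le\zeta\le\varepsilon$, $B\le3\Lambda$, $M\ge8$ and $M^{-1/2}\le\varepsilon$.

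Using $\tilde w_t$ in place of $w_t$ amounts to adding $\xi_t=b\log(w_t/\tilde w_t)$ to the score, and $|\xi_t|\le\zeta$. Put $S^{(t)}=S_{\lambda_t}+\xi_t$, so that $|S^{(t)}|\le B$. The policy $\pb_t$ is the selection law for $(W_t,S^{(t)})$. Let $p_t$ and $\nu_t$ correspond to the same pair. Define
\[
D_t(\lambda)=V(W_t,S_\lambda)+\tau_t\psi(\lambda),\qquad \tilde D_t(\lambda)=V(W_t,S_\lambda+\xi_t)+\tau_t\psi(\lambda).
\]
These functions differ by at most $\zeta$. Let $J_b$ be $J$ with $b$ in place of $\beta$, and set
\[
d_t=\min_\Omega D_t,\qquad \Delta_t=J_b(\ps)-d_t .
\]
By Lemma~\ref{lem:thin}, $D_s\le D_t$ for rounds $s<t$ of one epoch. So $\Delta_t$ is nonincreasing within an epoch.

\subsection{Accuracy of the Dual Update}

We use the stability argument of~\cite{bousquet}. Condition on the rounds before $t$. Each loss $b\log Z_\lambda(x_i,P_i)$ is convex and $1$-Lipschitz in $\|\cdot\|_1$, and the empirical objective is $(\tau_t/\Lambda^2)$-strongly convex. Let $\lambda'$ be its minimizer after one sample is replaced. Adding the two strong convexity inequalities gives $(\tau_t/\Lambda^2)\|\lambda_t-\lambda'\|_1^2\le(2/n)\|\lambda_t-\lambda'\|_1$. So the replacement changes any loss at the minimizer by at most $2\Lambda^2/(\tau_tn)$.

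By exchangeability, $\E\tilde D_t(\lambda_t)$ exceeds the expected empirical minimum by at most this amount. The expected empirical minimum is at most $\min\tilde D_t$. Since $\tau_t\ge150\Lambda\varepsilon/\ell$, Markov's inequality and \eqref{eq:params} show that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:event}
\tilde D_t(\lambda_t)\le\min_\Omega\tilde D_t+\eta\qquad\text{for all }t\le T .
\end{equation}
The rest of the proof is deterministic on this event.

It follows that $D_t(\lambda_t)\le d_t+3\zeta$. For $s<t$ in one epoch, we then have $D_s(\lambda_t)\le d_t+3\zeta$ and $D_s(\lambda_s)\le d_s+3\zeta$. Compare both points with the minimizer of $D_s$ by strong convexity, and use $\zeta/\tau_t\le\varepsilon^2$. This gives $\|\lambda_t-\lambda_s\|_1\le\Lambda\sqrt{2(d_t-d_s)/\tau_t}+5\Lambda\varepsilon$. Since $\Omega$ has diameter at most $2\Lambda$,
\begin{equation}\label{eq:move}
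\|S^{(t)}-S^{(s)}\|_\infty\le\Lambda\min\Big\{2,\sqrt{2(\Delta_s-\Delta_t)/\tau_t}\Big\}+7\Lambda\varepsilon .
\end{equation}

\subsection{From Dual Values to Policies}

We prove two inequalities:
\begin{align}
\Delta_t+b\KL(\ps\|\pb_t)&\le\Es\nu_t+3\zeta,\label{eq:gap}\\
0\le\Err(\pb_t)&\le\Delta_t+\tau_t\ell+9\Lambda\varepsilon.\label{eq:recover}
\end{align}

Feasibility of $\ps$ gives $J_b(\ps)\le\cL_{S^{(t)}}(\ps)+\zeta$. Also $V(W_t,S^{(t)})\le\tilde D_t(\lambda_t)\le d_t+2\zeta$. So \eqref{eq:gap} follows from Lemma~\ref{lem:compare}.

The left inequality in \eqref{eq:recover} is \eqref{eq:errlower}. For the right one, let $g$ be the gradient of $\lambda\mapsto V(W_t,S_\lambda+\xi_t)$ at $\lambda_t$. By \eqref{eq:mecke}, $g=\E_x\sum_yW_tp_tR$, so $\|g-R(\pb_t)\|_\infty\le1/M$. The second derivative of this function in a direction $u$ is at most $\|u\|_1^2/b$. For $\lambda\in\Omega$ and $a\in(0,1]$, apply \eqref{eq:event} at the point $\lambda_t+a(\lambda-\lambda_t)$:
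\[
-\eta\le a\big[\langle g,\lambda-\lambda_t\rangle+\tau_t\psi(\lambda)-\tau_t\psi(\lambda_t)\big]+2a^2\Lambda^2/b .
\]
With $a=\sqrt{\eta b}/\Lambda$, the bracket is at least $-3\Lambda\sqrt{\eta/b}\ge-3\Lambda\varepsilon$. Lemma~\ref{lem:attain} now gives
\begin{align*}
J_b(\pb_t)+\langle\lambda,R(\pb_t)\rangle
&\ge\cL_{S^{(t)}}(\pb_t)-\zeta+\langle\lambda-\lambda_t,R(\pb_t)\rangle\\
&\ge V(W_t,S^{(t)})+\langle g,\lambda-\lambda_t\rangle-\zeta-3\Lambda/M\\
&\ge\tilde D_t(\lambda_t)-\tau_t\ell-7\Lambda\varepsilon\ \ge\ d_t-\tau_t\ell-8\Lambda\varepsilon .
\end{align*}
The minimum of the left side over $\Omega$ is $J_b(\pb_t)-\Lambda\viol(\pb_t)$. Finally, $J\ge J_b$ and $J(\ps)\le J_b(\ps)+(b-\beta)\log C\le J_b(\ps)+\varepsilon$. This proves \eqref{eq:recover}.

\subsection{Upper Bound on the Value of Missing Responses}\label{app:count}

For a pair $(x,y)$, call round $t$ \emph{hot} if $p_t(x,y)>M^{-1/2}$. Call it \emph{faulty} if $\pi_t(y|x)<M^{-1/4}\pb_t(y|x)$, and \emph{productive} if it is hot and not faulty. In a round that is not hot, $\nu_t\le3B\varepsilon$ by Lemma~\ref{lem:nu}(a). In a productive round,
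\[
W_{t+1}=W_t+M\pi_t\ge W_t(1+M^{3/4}p_t)>M^{1/4}W_t .
\]
Let $G=\{(x,y):W_{T+1}\le M^2\ps\}$. Since $\Es[W_{T+1}/\ps]\le M(T+1)$, Markov's inequality gives $\Ps(G^c)\le\varepsilon$. On $G$ we have $W_{T+1}\le CM\,W_1$. Hence every pair in $G$ has fewer than $L$ productive rounds.

\begin{lemma}\label{lem:main}
Consider an epoch that starts at round $t_0+1$. Let either $K=L$, or $K=24\KL(\ps\|\pb_{t'})$ for some $1\le t'\le t_0$. There are numbers $h_t\in[0,1]$ with $\sum_th_t\le K$ such that, for every round $t>t_0+2L$ of the epoch,
\[
\Es\nu_t+3\zeta\le2\Lambda h_t\min\Big\{2,\sqrt{2(\Delta_{t-2L}-\Delta_t)/\tau_t}\Big\}+F/2 .
\]
\end{lemma}
\begin{proof}
In the first case, let $U=G$. In the second, put $u=\ps/\pb_{t'}$, and let $U$ consist of the pairs in $G$ for which $u>4$ and $t'$ is not faulty. For $t>t_0$, let $h_t$ be the $\Ps$-probability that a pair lies in $U$ and round $t$ is productive for it.

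In the first case, $\sum_th_t\le L$ by the count above. In the second case, a pair in $U$ has $W_{t'+1}\ge M^{3/4}\pb_{t'}$. So it has at most $5+4\log u/\log M\le6\log u$ productive rounds after $t'$. For $u>4$ we have $u\log u\le4(u\log u-u+1)$, and the right side is nonnegative for all $u\ge0$. Therefore
\[
\sum_th_t\le6\,\Es[\mathbf 1_U\log u]\le24\,\E_{\pb_{t'}}[u\log u-u+1]=K .
\]

Fix $t>t_0+2L$, and call the rounds $t-2L,\dots,t-1$ the window. We bound $\Es\nu_t$ by splitting the pairs into three groups.

\emph{Exceptional pairs.} These are the pairs outside $G$, those for which $t$ (or $t'$, in the second case) is faulty, and those with at least $L$ faulty rounds in the window. By Assumption~\ref{as:fit} and Markov's inequality, their probability is at most $\varepsilon+4\gamma$. They contribute at most $3B(\varepsilon+4\gamma)$.

\emph{Other pairs outside $U$.} These occur only in the second case. They have $u\le4$, so $W_t\ge M^{3/4}\ps/4$. Since $\sum_yW_tp_t\le1$, Lemma~\ref{lem:nu}(a) bounds their contribution by $12BM^{-3/4}\le12B\varepsilon$.

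\emph{Other pairs in $U$.} If $t$ is not hot, then $\nu_t\le3B\varepsilon$. Otherwise $t$ is productive, which has probability at most $h_t$. The window has fewer than $L$ productive rounds and fewer than $L$ faulty rounds. So it contains a round $s$ that is not hot. Lemma~\ref{lem:nu}(b) gives $\nu_t\le3B\varepsilon+2\delta_t$, where $\delta_t$ is the maximum of $\|S^{(t)}-S^{(s)}\|_\infty$ over the window.

In total, $\Es\nu_t\le2h_t\delta_t+3B(6\varepsilon+4\gamma)$. Bound $\delta_t$ by \eqref{eq:move}, using $\Delta_s\le\Delta_{t-2L}$. The remaining terms, including $3\zeta$, sum to at most $71\Lambda\varepsilon+36\Lambda\gamma\le F/2$.
\end{proof}

\subsection{Combining the Bounds}

We prove by induction on $j$ that
\begin{enumerate}
\item[(i)] $\Delta_t\le3E_j$ in every round of epoch $j$;
\item[(ii)] if epoch $j$ is completed, some round $t$ in it has $\Delta_t\le E_j$ and $\beta\KL(\ps\|\pb_t)\le3E_j$.
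\end{enumerate}

For $j=1$, \eqref{eq:gap} gives $\Delta_t\le3B+3\zeta\le12\Lambda\le3E_1$. For $j>1$, the previous epoch ends with $\Delta_t\le E_{j-1}$, by (ii) and monotonicity. Lowering $\tau$ decreases the dual value by at most $E_{j-1}-E_j$, and enlarging $W$ does not decrease it. Hence $\Delta_t\le2E_{j-1}-E_j\le3E_j$ throughout epoch $j$. This proves (i).

For (ii), write $E=E_j$ and $k=k_j$, and let the epoch start at $t_0+1$. By (i) and \eqref{eq:recover}, $-2E\le\Delta_t\le3E$ throughout the epoch. We first choose $K$ in Lemma~\ref{lem:main} so that
\begin{equation}\label{eq:K}
9\Lambda\,(K/L)\,\rho(k)\le E/2 .
\end{equation}
If $\rho(k)\le E/(18\Lambda)$, take $K=L$. This covers $j=1$, because $k\ge5$ and $E_1\ge4\Lambda$. Otherwise $j>1$, and \eqref{eq:schedule} forces $\rho(k)\le\beta L/(2592\Lambda)$. In particular $\beta>0$. Let $t'$ be the round given by (ii) for epoch $j-1$. Then $K\le72E_{j-1}/\beta\le144E/\beta$, and \eqref{eq:K} holds again.

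Consider the $2Lk$ rounds $t>t_0+2L$ of the epoch. The nonnegative differences $\Delta_{t-2L}-\Delta_t$ telescope to at most $2L\cdot5E$. So fewer than $Lk$ of them exceed $10E/k$. Likewise, fewer than $Lk$ of the $h_t$ exceed $K/(Lk)$. Choose a round $t$ in which neither happens. Since $\tau_t=E/\ell$, inequality \eqref{eq:gap} and Lemma~\ref{lem:main} give
\[
\Delta_t+b\KL(\ps\|\pb_t)\le\frac{2\Lambda K}{Lk}\min\Big\{2,\sqrt{\frac{20\ell}{k}}\Big\}+\frac F2\le9\Lambda\frac KL\rho(k)+\frac F2\le E .
\]
Together with $\Delta_t\ge-2E$ and $b\ge\beta$, this proves (ii).

By (i) and \eqref{eq:recover}, every round $t$ of epoch $j$ satisfies
\[
\Err(\pb_t)\le5E_j\le40\Lambda\,2^{-j}+5F .
\]
It remains to express $j$ in terms of $t$. By \eqref{eq:schedule}, $k_i+1=O(\rho^{-1}(2^{-i}))$. The numbers $\rho^{-1}(2^{-i})$ grow by a factor of at least $2^{2/3}$ with each $i$. So $t\le c'L\rho^{-1}(2^{-j})$ for an absolute constant $c'\ge1$. Hence $2^{-j}\le\rho(t/(c'L))\le c'^{3/2}\rho(t/L)$, which gives \eqref{eq:poly}. If $\beta>0$, every epoch has $O\big(L+L\rho^{-1}(\beta L/\Lambda)\big)$ rounds, which is at most $T_0$ for a suitable $c$. Hence $j\ge t/T_0$, which gives \eqref{eq:linear}. \qed

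\section{Proofs of Proposition~\ref{prop:few} and Corollary~\ref{cor:param}}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
The volume bound shows that the net has at most $(3/\varepsilon)^m\le M^{1/4}$ points. Let $\lambda$ be the net point nearest to $\lambda_T$. For $s\le L$, the policy $\pi_s$ is at least $M^{-1/4}$ times the selection law for $(W_s,S_\lambda+\xi_s)$. Define hot rounds using these scores. No round is then faulty. By the count in Appendix~\ref{app:count}, every pair in $G$ has a round $s\le L$ that is not hot. Lemma~\ref{lem:nu} gives $\nu_T\le3B\varepsilon+2(\Lambda\varepsilon+2\zeta)$ on $G$, and $\nu_T\le3B$ elsewhere. With probability at least $1-\alpha$, \eqref{eq:event} holds for $t=T$. Then \eqref{eq:gap} gives $\Delta_T\le27\Lambda\varepsilon$, and \eqref{eq:recover} gives $\Err(\pb_T)\le F+36\Lambda\varepsilon\le2F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:param}]
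The first claim was proved in Appendix~\ref{app:upper}. For the second, recall that $\pb_t/\pr=\E_P[e^{S^{(t)}/b}/(Z+v)]+f$. We have $\E_P[1/Z]=f/z_0\le e^{B/b}$ and $\E_PZ+v\le3e^{B/b}$. With Jensen's inequality, these give
\[
\tfrac13e^{-2B/b}\le\pb_t/\pr\le2e^{2B/b}.
\]
Hence $\beta|\log(\pb_t/\pr)|\le3B$. For every policy $\pi$,
\[
J(\pi)=\E_\pi\big[r-\beta\log(\pb_t/\pr)\big]-\beta\KL(\pi\|\pb_t).
\]
By Pinsker's inequality, $\Err(\pi_t)-\Err(\pb_t)\le(1+3B+\Lambda)\sqrt{2\kappa_t}+\beta\kappa_t\le16\Lambda\sqrt{\kappa_t}+\kappa_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Let $h=1$ for oracle algorithms, and $h=\lfloor\log C/(2\log N)\rfloor\ge1$ for selection algorithms. In this appendix, $k=\lceil T/h\rceil+2$. This is at most the value of $k$ in the theorem, and $\rho$ is decreasing, so it suffices to prove the bound for this $k$.

\subsection{The Hard Problem}

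Let $H=\lfloor C\rfloor-1$. The prompt is uniform on $\{0,\dots,k\}$. The responses are $[H]\cup\{\bot\}$, and $\pr$ is uniform on them. Take $\sigma_i$ and $a_i$ as in Lemma~\ref{lem:pointer}. Independently, draw independent uniform sign vectors $u_{i,a}\in\{\pm1\}^m$ for $0\le i<k$ and $a\in[H]$. The refusal $\bot$ has $r=-1$ and $R=\mathbf 1$ at every prompt. A response $a\in[H]$ has $r=0$ and
\[
R(0,a)=-\tfrac12u_{0,1},\qquad R(i,a)=\tfrac12\big(u_{i-1,a}-u_{i,\sigma_i(a)}\big)\ \ (0<i<k),\qquad R(k,a)=\tfrac12u_{k-1,a}.
\]

Consider the policy that answers $1$ at prompt $0$ and $a_{i-1}$ at each prompt $i\ge1$. Its constraint vectors telescope to zero. So it is feasible, and $-\beta\log C\le J(\ps)\le0$. The policy $\pi_\bot$ that always refuses has Slater margin $1$. Hence a saddle point exists, and $J(\ps)\ge\cL(\pi_\bot,\lambda^\star)$ gives $\|\lambda^\star\|_1\le1+\beta\log C\le2$. Coverage holds because $\pr\ge1/C$.

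\subsection{A Good Policy Finds the End of the Path}

Put $\varphi=\min\{1,\sqrt{\log m/(2k)}\}$ and $\theta=\varphi/(8(k+1))$. Since $m\ge8$, we have $\theta\ge\rho(k)/32$ and $\theta^{-2}\le256k^3$. Define weights on the constraints and a linear functional by
\[
\omega_j=\prod_{i=0}^{k-1}\big(1+\varphi\,u_{i,a_i}(j)\big)\ge0,\qquad A(z)=\frac1m\sum_{j=1}^m\omega_jz_j .
\]
Let $\mathcal E$ be the event that
\[
A(\mathbf 1)\le2,\qquad|A(u_{i,a_i})-\varphi|\le\theta\ \text{ for all }i,\qquad|A(u_{i,a})|\le\theta\ \text{ for all }i\text{ and }a\ne a_i .
\]

Condition on the functions $\sigma_i$. Different coordinates $j$ are independent, and
\[
\E\omega_j=1,\qquad\E[\omega_ju_{i,a_i}(j)]=\varphi,\qquad\E\omega_j^2=(1+\varphi^2)^k\le\sqrt m .
\]
Chebyshev's inequality handles the first two conditions of $\mathcal E$. By Markov's inequality, $\sum_j\omega_j^2\le40m^{3/2}$ with probability at least $39/40$. The vectors $u_{i,a}$ with $a\ne a_i$ are independent of $\omega$, so Hoeffding's inequality handles the third condition. Altogether,
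\[
\mathbb P(\mathcal E^c)\le\frac{k+1}{\theta^2\sqrt m}+\frac1{40}+2Hk\,e^{-\theta^2\sqrt m/80}\le\frac1{10},
\]
because $k\le3T$ and $m\ge(T\log C)^c$ with $c$ large.

Suppose that $\mathcal E$ holds. For every $a\in[H]$,
\[
A(R(0,a))\le\theta-\frac\varphi2,\qquad A(R(i,a))\le\theta\ \ (0<i<k),\qquad A(R(k,a))\le\theta+\frac\varphi2\,\mathbf 1\{a=a_{k-1}\}.
\]
For the middle inequality, the two terms near $\varphi$ cancel if $a=a_{i-1}$. Otherwise $A(u_{i-1,a})\le\theta$ and $A(u_{i,\sigma_i(a)})\ge-\theta$.

Let $\pi$ be a policy with $\pi(a_{k-1}|k)\le1/2$, and let $q$ be its overall probability of refusing. Averaging over prompts gives
\[
-2\viol(\pi)\le A(R(\pi))\le\theta+3q-\frac{\varphi}{4(k+1)}=3q-\theta .
\]
Since $J(\pi)\le-q$, it follows that
\begin{equation}\label{eq:bad}
J(\ps)-J(\pi)+\viol(\pi)\ge\frac\theta3-\beta\log C\ge\frac{\rho(k)}{96}-\beta\log C .
\end{equation}

\subsection{Simulation by a Protocol}

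Make the sign vectors and all sampling randomness public. Player $i$ then knows the score table of prompt $i$, and the tables of prompts $0$ and $k$ are public. For both kinds of algorithm, $\pi_t(\cdot|i)$ is determined by the table of prompt $i$ and the primal rules chosen so far. A response $a$ at prompt $i$ and its scores can be announced by sending $a$ and $\sigma_i(a)$. This message has at most $C^2$ possible values, including $\bot$.

\emph{Oracle algorithms.} Every player runs the algorithm. In each round, each player answers the requests for its own prompt, with their tags. This is an exact simulation in $T=k-2$ rounds, with $s\le TN(N+2\log_2C)$.

\emph{Selection algorithms.} Split the rounds into $k-2$ blocks of at most $h$ rounds. At the start of a block, each player broadcasts $Q=20TN^h$ independent scored samples from each existing policy at its prompt. The players then simulate the whole block without communicating. They serve a request to an existing policy with an unused broadcast sample. They serve a request to a policy created within the block by running its selection procedure recursively. Unused samples are independent of the simulated history, so the simulation is exact unless the samples run out.

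By induction, one draw from the $i$-th new policy of a block uses at most $N^i$ broadcast samples in expectation. Requests made within the block have $i\le h-1$. So the whole run uses at most $TN^h$ broadcast samples in expectation, and it runs out with probability at most $1/20$. In that case the players continue arbitrarily. Since $N^h\le\sqrt C$, we have $s\le2k^2TQ\log_2C\le360\,T^4\sqrt C\log_2C$.

\subsection{Combining the Bounds}

In both simulations, the transcript determines all the primal rules, and hence $\pi_T(\cdot|k)$. A draw from this distribution is a guess for $a_{k-1}$. Since $T\le N$ and $C\ge N^c$ with $c$ large, Lemma~\ref{lem:pointer} shows that the simulated policy satisfies
\[
\E\,\pi_T(a_{k-1}|k)\le1/H+T\sqrt{s/H}\le1/20 .
\]
So $\pi_T(a_{k-1}|k)>1/2$ has probability at most $1/10$ in the simulation, and at most $1/10+1/20$ in the real run. Together with $\mathbb P(\mathcal E^c)\le1/10$, this shows that $\pi_T$ satisfies \eqref{eq:bad} with probability at least $3/4$ over the problem and the algorithm. The same bound therefore holds for some fixed problem. \qed

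\section{Proof of Corollary~\ref{cor:minimax}}

Let $z=T\log N/\log C$. The hypotheses give $z\le T$ and $\ell\ge1$. So \eqref{eq:headline} is $\Theta(\min\{1,\rho(z)\})$, and $\min\{1,\rho(z)\}\ge T^{-3/2}$.

For the lower bound, note that $\rho(4z+3)\ge7^{-3/2}\min\{1,\rho(z)\}$. Apply Theorem~\ref{thm:lower} and use $\Err\ge0$.

For the upper bound, every policy has $\Err\le5$, so we may assume $z\ge1$. Run RPD in distribution space with
\[
\varepsilon=\alpha=T^{-2},\qquad M=\sqrt N,\qquad b=\frac{\zeta}{T\log N},\qquad\tilde w_t\equiv1,\qquad n=\lceil3T^{16}\ell^2\log N\rceil .
\]
Since $z\ge1$, we have $b\le\varepsilon/\log C$. From $W_{t+1}\le(M+1)W_t+\pr\le NW_t$ we get $0\le\log w_t\le T\log N$. So all of \eqref{eq:params} holds.

With $\tilde w_t\equiv1$, the primal rule reads only scores, and it makes at most $MT+1\le N$ draws on average. RPD is therefore a selection algorithm. Its dual updates request at most $nMT^2\le N/T^2$ samples in total in expectation, because $N\ge(T+\ell)^c$ with $c$ large. So some round exceeds the budget $N$ with probability at most $T^{-2}$. In that case we output $\pr$.

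Finally, $L\le13\log C/\log N$, so $T/L\ge z/13$. Theorem~\ref{thm:upper} gives $\E\,\Err(\pi_T)=O(\rho(z)+T^{-2})=O(\rho(z))$. \qed

\end{document}
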